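\documentclass[11pt]{article}
\usepackage{dsfont,amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\IR}{\mathds{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dn}{\delta_*}
\newcommand{\du}{\bar\delta}
\newcommand{\dmax}{d_{\max}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Sharp Geometric Bounds for Averaging Algorithms\\ with a Constant Perron Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far geometric bounds on the convergence rate $\varrho$ of averaging algorithms can be improved. The communication graphs are strongly connected with self-loops, and the stochastic matrices share one Perron vector. For reversible matrices, Charron-Bost bounded the spectral gap from below by $\alpha/\dn$, where $\alpha$ is the least stationary weight of an edge and $\dn$ is the normalized diameter. The best bound of this form is given by the resistance diameter~$R$. We show that it gains a factor $O(n^{2/3})$ with $n$ agents, and that this exponent is sharp.

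Without reversibility, the answer depends on how long each graph lasts. For all orders of magnitude of $n$ and $R$, we prove that the worst value of $\alpha/(1-\varrho)$ is of order $(nR)^{1/2}$ if the graph may change at every step, $\min(n^{1/2}R,\,n^{1/3}R^{2/3})$ if each graph lasts at least two steps, and $\min(nR^2,\,n^{1/3}R^{2/3})$ if each graph lasts at least three steps. The last order is attained on a fixed graph.

We also show that the normalized diameter bound holds without reversibility, up to a constant factor, when each graph lasts at least two steps. Otherwise it can fail by a factor of order~$n$, even for the EqualNeighbor algorithm on regular directed graphs. This refutes the extension of the bound to Eulerian graphs stated by Charron-Bost.
\end{abstract}

\section{Introduction}

In an averaging algorithm, each of $n$ agents repeatedly replaces its value by a weighted mean of the values that it hears, including its own. One would like to read the speed at which the agents agree from the geometry of the network. Short routes should help, and so should many disjoint routes. This paper determines how much they help when links may be one-way and may change over time.

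\subsection{Averaging with a constant Perron vector}

An execution is a sequence $x(t)=A(t)\,x(t-1)$, where the matrices $A(t)$ are stochastic. We work in the setting of Charron-Bost~\cite{CB20}: the matrices are irreducible, have positive diagonals, and share a Perron vector~$\pi$. This covers the Metropolis algorithm on bidirectional graphs, the FixedWeight algorithm on Eulerian graphs, and the EqualNeighbor algorithm on Eulerian graphs with constant degrees. Let $\alpha$ be the infimum of the positive numbers $\pi_iA_{ij}(t)$. For EqualNeighbor on such graphs, $1/\alpha$ is the number of edges.

The new parameter in~\cite{CB20} is the \emph{normalized diameter} $\dn$. It is the least ratio $\ell/k$ such that any two nodes are joined by $k$ edge-disjoint paths of length at most~$\ell$. A reversible matrix has spectral gap at least $\alpha/\dn$~\cite[Corollary~7]{CB20}, and the resulting bounds on the convergence rate $\varrho$ are stated for all Eulerian graphs~\cite[Corollaries~17 and~18]{CB20}.\footnote{Statements and numbering refer to the arXiv version of July 2020.} For general matrices, that paper proves $\alpha/(1-\varrho)=O(n)$.

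\subsection{Contribution}

We measure these bounds against the \emph{resistance diameter} $R$, the largest effective resistance between two nodes when each edge is a unit resistor. It ranges between the orders $1/n$ and~$n$. For reversible matrices, a classical argument shows that $R$ is the best parameter that can replace $\dn$, up to a constant factor. We determine the largest order of $\dn$ for given $n$ and $R$ (Theorems~\ref{thm:menger} and~\ref{thm:sharp}). It follows that the room for improvement is a factor $\Theta(n^{2/3})$.

Our main result concerns matrices that need not be reversible. Suppose that each graph lasts at least $p$ steps. We prove that the worst value of $\alpha/(1-\varrho)$ is of order
\begin{equation}\label{eq:phi}
\Phi_p(n,R)=\left\{\begin{array}{ll}
n^{1/2}R^{1/2} & \mbox{ if } p=1,\\[2pt]
\min\big(n^{1/2}R,\ n^{1/3}R^{2/3}\big) & \mbox{ if } p=2,\\[2pt]
\min\big(nR^{2},\ n^{1/3}R^{2/3}\big) & \mbox{ if } p\geq 3.
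\end{array}\right.
\end{equation}
The upper bounds are in Theorem~\ref{thm:main}, and Theorem~\ref{thm:sharp} matches them for all orders of magnitude of $n$ and~$R$. For $p\geq3$ the extremal graph is fixed. Thus, in the worst case, keeping each graph for three steps is as good as never changing it.

The normalized diameter bound has its own threshold. Its extension to Eulerian graphs in~\cite{CB20} treats the matrices as reversible, which they are only on bidirectional graphs. We show that the extension is false. In a regular directed graph, two agents that exchange places at every step make EqualNeighbor slower than the stated bound by a factor of order~$n$, and no larger order is possible. However, if each graph lasts at least two steps, then $1-\varrho=\Omega(\alpha/\dn)$ without any reversibility assumption, and the graphs need not even be Eulerian. The companion bound in terms of the bottleneck measure cannot be repaired in this way, since it fails on a fixed regular graph.

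As an application, consider EqualNeighbor on regular $k$-edge-connected directed graphs. For all orders of magnitude of $k<n$, its worst rate is $1-\Theta(k/n^2)$ if each graph lasts at least two steps, and $1-\Theta(1/n^2)$ if the graph may change at every step.

The upper bounds rest on one construction. A step of the algorithm may lose little variance although values differ greatly across many edges, because the values may simply travel along those edges. We collapse a set of value levels that covers at most half of the range. At the remaining levels, travelling values are detected by the self-loops, and each of the first three steps brings more self-loops into play.

\paragraph{Related work.}
The bound on the relaxation time of a reversible chain by its commute times, and hence by resistances, is classical~\cite{AF02,CRRST96}. For reversible matrices with a common Perron vector, time variation costs little~\cite{OT13,SZ19,SS21}. Sauerwald and Zanetti~\cite{SZ19} also bound the hitting time of a fixed undirected $d$-regular $k$-edge-connected graph by $O(n^2(1/k+\log d/d))$.

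The usual treatment of a non-reversible matrix $A$, due to Mihail~\cite{Mih89} and Fill~\cite{Fil91}, compares $A^{\dag}A$ with $(A+A^{\dag})/2$. It loses a factor $1/\min_iA_{ii}$. This is harmless for lazy walks, such as those on Eulerian graphs studied by Boczkowski, Peres and Sousi~\cite{BPS18}. For EqualNeighbor the loss is the maximum degree, which may be of order~$n$. By~(\ref{eq:phi}), the true worst loss against the resistance bound is of order $\sqrt n$ once $p\geq2$. Montenegro~\cite{Mon09,Mon14} obtained bounds without laziness from expansion conditions and alternating paths. The singular values of powers of $A$ appear in Paulin's pseudo spectral gap~\cite{Pau15}. We are not aware of earlier bounds of the form~(\ref{eq:phi}).

Two of our tools are borrowed. The covering argument in Section~\ref{sec:collapse} is that of the Hardy--Littlewood maximal inequality. Lemma~\ref{lem:paths} follows the short versions of Menger's theorem by Galil and Yu~\cite{GY95}, who proved its degree estimate up to a constant; we add the estimate in terms of resistance.

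\section{Preliminaries}

\subsection{Notation}

Let $n\geq2$ and $[n]=\{1,\dots,n\}$. We write $u\lesssim v$ if $u\leq Cv$ for an absolute constant $C$, and $u\asymp v$ if $u\lesssim v\lesssim u$.

Unless stated otherwise, a graph $G=([n],E)$ is directed and strongly connected, with a self-loop at each node and no parallel edges. The graph of a stochastic matrix $A$ has the edge $(i,j)$ when $A_{ij}>0$, so it is the reverse of the communication graph. The degree $d_i$ counts the edges leaving~$i$, including the self-loop. We set $d=\min_i d_i$ and $\dmax=\max_id_i$. The graph is \emph{Eulerian} if $d_i$ edges enter each node~$i$, and \emph{regular} if moreover $d=\dmax$.

Let $\delta_k$ be the least $\ell$ such that each node is joined to each other node by $k$ edge-disjoint directed paths of length at most~$\ell$. It is finite only if $k<d$. The diameter is $\delta=\delta_1$ and the normalized diameter is $\dn=\min_k\delta_k/k$. We denote by $\du$ the diameter when directions are ignored. Thus $\du\leq\delta\leq n\,\dn$.

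For $x\in\IR^n$, let
$$\N(x)=\max_ix_i-\min_ix_i \quad\mbox{ and }\quad \En(x)=\sum_{(i,j)\in E}(x_i-x_j)^2 .$$
The resistance diameter $R$ is the least number such that $\N(x)^2\leq R\,\En(x)$ for all~$x$.

Suppose that $a$ and $b$ are joined by $k$ edge-disjoint paths of length at most $\ell$, with directions ignored. The Cauchy--Schwarz inequality gives $(x_a-x_b)^2\leq(\ell/k)\,\En(x)$. In the other direction, indicator vectors show that at least $1/R$ edges cross any cut, counting both directions. Hence
\begin{equation}\label{eq:range}
\max\left(\frac1{2n},\frac1{|E|}\right)\leq R\leq\min(\dn,\du)<n .
\end{equation}
In particular, $\Phi_p(n,R)\geq R/2$ for every~$p$.

\subsection{Executions and their variance}

All executions $x(t)=A(t)\,x(t-1)$ in this paper satisfy the following assumptions from~\cite{CB20}.
\begin{description}
\item[A1:] The graph $G(t)$ of each $A(t)$ is strongly connected and contains all self-loops.
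\item[A2:] The positive entries of the matrices are bounded away from zero.
\item[A3:] One positive probability vector $\pi$ satisfies $\pi^{\mathrm T}A(t)=\pi^{\mathrm T}$ for all~$t$.
\end{description}
We let $\alpha$ be the infimum of $\pi_iA_{ij}(t)$ over all times $t$ and all edges $(i,j)$ of $G(t)$, self-loops included. For an execution, $R$, $\dn$ and $\du$ denote suprema over time, and $d$ denotes the minimum over time. By~(\ref{eq:range}), we have $\alpha\leq R$.

An execution is \emph{$p$-persistent} if time can be divided into intervals of at least $p$ steps on each of which $G(t)$ is constant. The weights may vary within an interval. Every execution is $1$-persistent.

Let $\V(x)$ be the variance of $x$ under~$\pi$, so that $\V(x)\leq\N(x)^2/4$. The $\pi$-mean of $x(t)$ is constant, and the convergence rate is
$$\varrho=\limsup_{t\to\infty}\V(x(t))^{1/2t}.$$
For a stochastic matrix $A$ with Perron vector $\pi$, expanding the squares gives
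\begin{equation}\label{eq:loss}
\V(x)-\V(Ax)=\sum_{i,j}\pi_iA_{ij}\,\big(x_j-(Ax)_i\big)^2 .
\end{equation}
The adjoint of $A$ for $\langle x,y\rangle_\pi=\sum_i\pi_ix_iy_i$ is the stochastic matrix $A^\dag_{ij}=\pi_jA_{ji}/\pi_i$. It has the same Perron vector, and its graph is reversed. The matrix $A$ is \emph{reversible} if $A^\dag=A$.

Given integers $q_i\geq d_i$, the FixedWeight algorithm puts the weight $1/q_i$ on each edge $(i,j)$ with $j\neq i$, and the remaining weight on the self-loop. EqualNeighbor is the case $q_i=d_i$. On an Eulerian graph, $\pi_i=q_i/Q$ and $\alpha=1/Q$, where $Q=\sum_iq_i$.

\section{The reversible case}

\subsection{The best bound of its form}

We first identify the best possible substitute for $\dn$. The estimate on the second largest eigenvalue $\lambda_2$ below is the classical one~\cite{AF02}.

\begin{prop}\label{prop:rev}
An execution with reversible matrices satisfies $\varrho\leq1-\alpha/(3R)$. For each bidirectional graph $G$, the infimum of $(1-\lambda_2)/\alpha$ over the reversible stochastic matrices with graph $G$ is $2/R$.
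\end{prop}

\begin{proof}
If $A$ is reversible, then $\langle x,x\pm Ax\rangle_\pi=\frac12\sum_{i,j}\pi_iA_{ij}(x_i\pm x_j)^2$. With the minus sign, this is at least $\alpha\,\En(x)/2\geq2\alpha\V(x)/R$. Hence $\lambda_2\leq1-2\alpha/R$.

With the plus sign, let $a$ maximize $|x_a|$. The node $a$ has at least $1/(2R)$ neighbors $j\neq a$. For each of them, the edges $(a,j)$, $(j,a)$ and $(j,j)$ contribute at least
$$\alpha\big((x_a+x_j)^2+2x_j^2\big)\geq\tfrac23\,\alpha\,x_a^2 .$$
So all eigenvalues are at least $-1+\alpha/(3R)$. Each step therefore multiplies $\V$ by at most $(1-\alpha/(3R))^2$.

Finally, choose a non-constant $x$ and two nodes $a,b$ with $(x_a-x_b)^2=R\,\En(x)$. Take the FixedWeight matrix with $q_a=q_b=q$, and $q_i=d_i$ elsewhere. Then $(1-\lambda_2)/\alpha\leq\En(x)/(2\V(x))$. As $q$ grows, $\V(x)$ tends to $(x_a-x_b)^2/4$, and this bound tends to $2/R$.
\end{proof}

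\subsection{Normalized diameter and resistance}

The possible improvement on a bidirectional graph is thus of order $\dn/R$. To bound this ratio, we extract short disjoint paths from a small resistance. Let $\Gamma$ be the simple undirected graph obtained from $G$ by forgetting directions and self-loops.

\begin{lem}\label{lem:paths}
Let $G$ be any graph, let $j\geq0$, and let $a\neq b$ be joined by $j+1$ edge-disjoint paths in~$\Gamma$. Then such paths can be chosen with length at most $\ell$, for some integer $\ell\geq 1$ that satisfies
$$(d-2j)\,\ell\leq3n\qquad\mbox{and}\qquad\frac1{2R}\leq j+\frac{8n^2}{\ell^3}.$$
\end{lem}

\begin{proof}
Take $j$ edge-disjoint paths from $a$ to $b$ of least total length, and call their edges \emph{used}. In the residual graph, an unused edge can be crossed in either direction at cost~$1$. A used edge can be crossed only backwards, at cost~$-1$. By minimality, no cycle has negative cost. Let $\varphi(v)$ be the least cost of a residual path from $a$ to~$v$, possibly infinite. An augmenting path exists, so $\ell=\varphi(b)$ is finite.

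The function $\varphi$ increases by at least $1$ along each used edge. Across an unused edge, it changes by at most~$1$ or is infinite at both ends. Augmenting along a cheapest residual path gives $j+1$ edge-disjoint paths along which $\varphi$ still increases by at least $1$ per edge. Their lengths are at most~$\ell$.

Let $n_s$ be the number of nodes with $\varphi=s$. Along the augmenting path, $\varphi$ changes by $\pm1$, so $n_s>0$ for $0\leq s\leq\ell$. Each node meets at most $2j$ used edges. Therefore $n_{s-1}+n_s+n_{s+1}\geq d-2j$ for these~$s$, and summing gives the first inequality.

Let $J$ be the set of $s\in\{0,\dots,\ell-1\}$ with $n_s+n_{s+1}\leq4n/\ell$. These sums add up to at most $2n$, so $|J|\geq\ell/2$. Define
$$f_v=\frac{|\{s\in J: s<\varphi(v)\}|}{|J|} .$$
Then $f$ rises monotonically from $0$ to $1$ along each of the $j$ initial paths. Hence the sum of $(f_u-f_v)^2$ over the used edges is at most~$j$. The sum over the unused edges is at most $\sum_{s\in J}n_sn_{s+1}/|J|^2\leq8n^2/\ell^3$. Each edge of $\Gamma$ comes from at most two edges of~$G$, and $\En(f)\geq1/R$. The second inequality follows.
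\end{proof}

\begin{thm}\label{thm:menger}
Every bidirectional graph satisfies
$$R\ \leq\ \dn\ \leq\ \min(1,8R)\cdot\min\big(12\,nR,\ 3\,n^{2/3}R^{1/3}\big)\ \leq\ 12\,n^{2/3}R .$$
\end{thm}

\begin{proof}
Every cut of $\Gamma$ has at least $1/(2R)$ edges, and $d\geq1/(2R)$. By Menger's theorem, Lemma~\ref{lem:paths} applies to all pairs of nodes with $j+1=\lceil1/(8R)\rceil$. Since $j<1/(8R)$, it gives $\ell\leq12\,nR$ and $\ell^3\leq64\,n^2R/3$. Dividing by $j+1$ proves the middle inequality. The last one follows from $\min(1,8R)\leq(8R)^{2/3}$, and the first one is in~(\ref{eq:range}).
\end{proof}

\section{Poincar\'e inequalities over consecutive steps}

Fix a graph $G=([n],E)$, an integer $p\in\{1,2,3\}$, and arbitrary vectors $x^0,\dots,x^p\in\IR^n$. In view of~(\ref{eq:loss}), we define the \emph{error} $e_{ij}\geq0$ of an edge $(i,j)$, and the total $F$, by
$$e_{ij}^2=\sum_{t=1}^p\big(x^{t-1}_j-x^t_i\big)^2\qquad\mbox{and}\qquad F=\sum_{(i,j)\in E}e_{ij}^2 .$$
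We single out two consecutive vectors: $(y,z)=(x^0,x^1)$ if $p=1$, and $(y,z)=(x^1,x^2)$ otherwise.

Our goal is to bound $\N(y)^2$ in terms of~$F$. By homogeneity, we assume in the proofs that $\N(y)=1$. Let $h_i=|z_i-y_i|$. Then
\begin{equation}\label{eq:basic}
|y_j-z_i|\leq e_{ij}\ \mbox{ for }(i,j)\in E,\qquad h_i\leq e_{ii},\qquad \sum_ih_i^2\leq F .
\end{equation}
In particular $F>0$, since otherwise $y$ would be constant.

\subsection{Collapsing crowded levels}\label{sec:collapse}

For each node $j$, place two atoms on the real line, one at $y_j$ and one at $z_j$, each of mass $1/n+e_{jj}^2/F$. The resulting measure $\mu$ has total mass at most~$4$. Let $I_i=[y_i-2h_i,\,y_i+2h_i]$. We call the node $i$ \emph{heavy} if $\mu(I_i)\geq64\,h_i$, and \emph{light} otherwise. A light node has $h_i>0$.

An edge that enters or leaves a light node $i$ is \emph{quiet at $i$} if its error is less than $h_i/3$. A self-loop is never quiet. Let $s_i$ be the number of edges quiet at~$i$, and let $o_i\leq s_i$ be the number of those that leave~$i$.

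\begin{lem}\label{lem:collapse}
There is a vector $w$ with $\N(w)\geq1/2$ such that every edge $(i,j)$ satisfies
$$|w_j-w_i|\leq\left\{\begin{array}{ll}4h_i/3&\mbox{ if $i$ is light and $(i,j)$ is quiet at $i$,}\\ 4e_{ij}&\mbox{ otherwise.}\end{array}\right.$$
\end{lem}

\begin{proof}
Let $U$ be the union of the intervals $I_i$ of the heavy nodes. A minimal subfamily with the same union covers no point three times. Each of its intervals has mass at least $16$ times its length. So the Lebesgue measure of $U$ is at most $2\mu(\IR)/16\leq1/2$.

Let $\psi$ be a primitive of the indicator function of $\IR\setminus U$, and set $w_i=\psi(y_i)$. Then $\N(w)\geq1/2$, and $\psi$ is $1$-Lipschitz. If $i$ is heavy, then $\psi(y_i)=\psi(z_i)$, so $|w_j-w_i|\leq e_{ij}$ by~(\ref{eq:basic}). If $i$ is light, then $|w_j-w_i|\leq e_{ij}+h_i$, which gives the claim in both cases.
\end{proof}

The next lemma limits the number of quiet edges. It is the only place where the number of steps plays a role.

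\begin{lem}\label{lem:count}
Every light node $i$ satisfies $s_i\leq64\,n\,h_i$, and
$$h_i\leq64F,\qquad\quad o_i\,h_i\leq256F\ \mbox{ if }p\geq2,\qquad\quad s_i\,h_i\leq256F\ \mbox{ if }p=3 .$$
Consequently $s_i\lesssim nF$; moreover $s_i\,o_i\lesssim nF$ if $p\geq2$, and $s_i^2\lesssim nF$ if $p=3$.
\end{lem}

\begin{proof}
By~(\ref{eq:basic}), if $(i,j)$ is quiet at $i$, then $y_j\in I_i$. Likewise, if $(j,i)$ is quiet at $i$, then $z_j\in I_i$. Distinct quiet edges thus put distinct atoms in~$I_i$. Each atom has mass at least $1/n$, so $s_i/n\leq\mu(I_i)<64\,h_i$. The atom of $i$ at $y_i$ gives $h_i^2/F<64\,h_i$.

Suppose that $p\geq2$ and that $(i,j)$ is quiet at~$i$. The identity
$$x^1_j-x^0_j=(x^2_i-x^1_i)+(x^1_j-x^2_i)-(x^0_j-x^1_i)$$
shows that $e_{jj}\geq h_i-\sqrt2\,e_{ij}\geq h_i/2$. The atom at $y_j$ therefore has mass at least $h_i^2/(4F)$. Hence $o_i\,h_i^2/(4F)<64\,h_i$.

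Suppose that $p=3$ and that $(j,i)$ is quiet at~$i$. The identity
$$x^3_j-x^2_j=(x^2_i-x^1_i)-(x^2_i-x^3_j)+(x^1_i-x^2_j)$$
shows in the same way that $e_{jj}\geq h_i/2$. Now all $s_i$ atoms have mass at least $h_i^2/(4F)$, and so $s_i\,h_i^2/(4F)<64\,h_i$.
\end{proof}

\subsection{Bounds in terms of resistance}

\begin{prop}\label{prop:res}
For $p\in\{1,2,3\}$, we have $\N(y)^2\lesssim\Phi_p(n,R)\,F$.
\end{prop}

\begin{proof}
Call a light node $i$ \emph{critical} if more than half of its incident edges, other than the self-loop, are quiet at~$i$. There are at least $1/R$ such incident edges, so a critical node has $s_i\geq1/(2R)$.

A light node $i$ that is not critical has at least $o_i$ incident edges of error at least $h_i/3$. Each edge has two ends, so the sum of $o_ih_i^2$ over these nodes is at most $18F$. Let $o$ be the largest value of $o_i$ at a critical node, or $0$ if there is none. Lemma~\ref{lem:collapse} and~(\ref{eq:basic}) give
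$$\frac1{4R}\ \leq\ \En(w)\ \leq\ 16F+\frac{16}9\sum_{i\ \mathrm{light}}o_i\,h_i^2\ \leq\ 48F+2\,oF .$$
If $RF\geq1/384$, then we are done, because $\Phi_p\geq R/2$. Otherwise some critical node $i$ satisfies
$$s_i\geq o_i\geq\frac1{16RF}\qquad\mbox{and}\qquad s_i\geq\frac1{2R}.$$
We insert these two estimates in Lemma~\ref{lem:count}.
\begin{enumerate}
\item For every $p$, the bound $o_i\lesssim nF$ gives $nRF^2\gtrsim1$.
\item For $p\geq2$, the bound $o_i^2\lesssim nF$ gives $nR^2F^3\gtrsim1$, and $s_i\,o_i\lesssim nF$ gives $nR^2F^2\gtrsim1$.
\item For $p=3$, the bound $s_i^2\lesssim nF$ gives $nR^2F\gtrsim1$.
\end{enumerate}
These are the four terms in~(\ref{eq:phi}).
\end{proof}

\subsection{Bounds in terms of diameters and degrees}

\begin{prop}\label{prop:diam}
If $p=1$, then $\N(y)^2\leq4\,\du\,F$. If $p=2$, then
$$\N(y)^2\lesssim\min\big(\dn,\ R+n/d^2\big)\,F .$$
\end{prop}

\begin{proof}
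Each edge satisfies $|y_j-y_i|\leq e_{ij}+e_{ii}$. Sum this along a shortest path in $\Gamma$ from a minimum of $y$ to a maximum. There are at most $2\du$ terms, and no error occurs more than twice. The Cauchy--Schwarz inequality gives the first claim.

Let $p=2$. Call an edge $(i,j)$ \emph{exceptional} if $i$ is light, the edge is quiet at~$i$, and $o_i>d_i/2$. If $i$ is light and $o_i\leq d_i/2$, then at least $o_i$ edges leaving $i$ have error at least $h_i/3$. The sum of $o_ih_i^2$ over these nodes is thus at most $9F$. By Lemma~\ref{lem:collapse}, the edges that are not exceptional contribute at most $32F$ to $\En(w)$.

If no edge is exceptional, then $1/4\leq32RF$. Otherwise Lemma~\ref{lem:count} gives $d^2\lesssim nF$. This proves the bound with $R+n/d^2$.

The two lemmas also show that an exceptional edge satisfies
$$|w_j-w_i|\leq\frac43\cdot\frac{256F}{d/2}\leq\frac{683F}d .$$
Choose $k$ with $\dn=\delta_k/k$, and recall that $k<d$. Take $k$ edge-disjoint paths of length at most $\delta_k$ from a minimum of $w$ to a maximum. They have at most $k^2\dn$ edges in total. Sum the increments of $w$ along all of them, and apply the Cauchy--Schwarz inequality to the edges that are not exceptional:
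$$\frac k2\ \leq\ \sqrt{32\,k^2\dn F}+k^2\dn\,\frac{683F}{k}.$$
After division by $k$, this gives $\dn F\gtrsim1$.
\end{proof}

\section{Convergence rates without reversibility}

\subsection{General executions}

\begin{thm}\label{thm:main}
Every $p$-persistent execution that satisfies A1--3 has
$$\frac{\alpha}{1-\varrho}\ \lesssim\ \Phi_p(n,R)\qquad\mbox{and}\qquad\frac{\alpha}{1-\varrho}\ \lesssim\ \du .$$
If $p\geq2$, then it also has
$$\frac{\alpha}{1-\varrho}\ \lesssim\ \min\big(\dn,\ R+n/d^2\big).$$
\end{thm}

\begin{proof}
Let $K$ be any of the three right-hand sides. A $p$-persistent execution is also $p'$-persistent for $p'\leq p$. We may therefore take $p\leq3$ for the first bound, $p=1$ for the second, and $p=2$ for the third.

Consider $p$ consecutive steps with the same graph, and let $x^0,\dots,x^p$ be the successive states. By~(\ref{eq:loss}), the variance does not increase, and $\V(x^0)-\V(x^p)\geq\alpha F$. Propositions~\ref{prop:res} and~\ref{prop:diam} give
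$$KF\gtrsim\N(y)^2\geq\V(y)\geq\V(x^p).$$
Hence $\V(x^p)\leq\V(x^0)/(1+\varepsilon)$, where $\varepsilon=c\,\alpha/K$ for an absolute constant $c\in(0,1/2]$. We have $\varepsilon\leq1$, because $\alpha\leq R\leq2K$.

The first $t$ steps contain at least $t/(2p)-1$ disjoint groups of $p$ such steps. Therefore $\varrho\leq(1+\varepsilon)^{-1/12}\leq1-\varepsilon/24$.
\end{proof}

Since $R<n$, each $\Phi_p$ is at most~$n$. Up to a constant, the theorem thus contains the general bound of~\cite[Proposition~11 and Theorem~13]{CB20}. Since $\du\leq n\,\dn$, it also shows that the normalized diameter bound never fails by more than a factor of order~$n$.

The proof uses only the edges common to $p$ consecutive graphs. So persistence can be replaced by the assumption that any $p$ consecutive graphs have a strongly connected intersection, provided that the parameters are computed on these intersections. This is a directed form of the interval connectivity of Kuhn, Lynch and Oshman~\cite{KLO10}.

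\subsection{EqualNeighbor and edge-connectivity}

\begin{cor}\label{cor:EN}
Suppose that all the graphs $G(t)$ are Eulerian and $k$-edge-connected, and that each node has a constant degree. Then the EqualNeighbor algorithm satisfies
$$1-\varrho\gtrsim\frac{d}{n\,|E|},\qquad\mbox{and}\qquad 1-\varrho\gtrsim\frac{k\,d}{n\,|E|}\ \mbox{ if the execution is $2$-persistent.}$$
For regular graphs, these bounds are $1/n^2$ and $k/n^2$.
\end{cor}

\begin{proof}
Here $\alpha=1/|E|$, and $\Gamma$ is $k$-edge-connected. Lemma~\ref{lem:paths} with $j=0$ gives $\du\leq3n/d$. With $j+1=\lceil k/4\rceil$ we have $d-2j\geq d/2$. The lemma then gives at least $k/4$ edge-disjoint paths of length at most $6n/d$ between any two nodes. Hence $R\leq24\,n/(kd)$. Also $n/d^2\leq n/(kd)$, and Theorem~\ref{thm:main} applies.
\end{proof}

As $n|E|/d\leq(1+\dmax-d)\,n^2$, the first bound confirms~\cite[Proposition~22]{CB20} for all Eulerian graphs, up to a constant factor.

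\section{Lower bounds on specific communication graphs}

The graphs in this section are built around a cycle indexed by $s\in\mathds{Z}/L\mathds{Z}$, with $L\geq2$. We begin with three observations that serve for several of them.

First, let $\omega\neq1$ be an $L$-th root of unity closest to~$1$, and let $c_s=\mathrm{Re}\,\omega^s$. Then $\sum_sc_s=0$, $c_0=1$, and
\begin{equation}\label{eq:cos}
\sum_s(c_{s+1}-c_s)^2=|1-\omega|^2\sum_sc_s^2\leq\frac{40}{L^2}\sum_sc_s^2\leq\frac{40}L .
\end{equation}

Second, consider the $p$-persistent execution that repeatedly applies a matrix $A$ for $p$ steps and then $A^\dag$ for $p$ steps. Start it from an eigenvector of $(A^p)^\dag A^p$ for the second largest eigenvalue~$\lambda$. Then $\varrho\geq\lambda^{1/2p}\geq\lambda$, and so every non-constant vector $x$ gives
\begin{equation}\label{eq:alt}
1-\varrho\leq\frac{\V(x)-\V(A^px)}{\V(x)} .
\end{equation}
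To estimate the numerator, recall that $(Ax)_i$ minimizes $u\mapsto\sum_jA_{ij}(x_j-u)^2$. Thus, if all the out-neighbors of $i$ other than $i$ have the same value $u$, then row $i$ contributes at most $\pi_iA_{ii}(x_i-u)^2$ to~(\ref{eq:loss}).

Third, suppose that all the edges from a set $S$ to a set $T$ are present. Then the squared difference between the means of $x$ on $S$ and on $T$ is at most $\sum_{S\times T}(x_i-x_j)^2/(|S||T|)$. Now let the nodes be divided into $M$ cyclically ordered sets of size at least $m$, each completely joined to the next. Assume that every node is completely joined, in some direction, to one of these sets that has size at least~$k$. Comparing each node with the mean of that set, and then successive means, gives
\begin{equation}\label{eq:ring}
R\leq\left(\frac2{\sqrt k}+\frac{\sqrt M}m\right)^2\lesssim\frac1k+\frac M{m^2}.
\end{equation}

\paragraph{Necklace.}
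Take $L$ cliques $B_s$ of size $k\geq1$ and $L$ relay nodes $u_s$. Add all the edges from $B_s$ to $u_s$ and from $u_s$ to $B_{s+1}$. This graph has $n=L(k+1)$ nodes and is regular of degree $k+1$.

Any two nodes are joined by $k$ edge-disjoint paths of length at most $2L$. For two nodes in the same clique, take the direct edge, the $k-2$ paths of length two in the clique, and one path around the necklace. For any other pair, number the nodes of each clique from $1$ to~$k$. The $a$-th path goes through the relays and the nodes numbered $a$, with one clique edge at either end if needed. Hence the graph is $k$-edge-connected, and $R\leq\dn\leq2L/k$.

Let $x$ equal $c_s$ on $B_s\cup\{u_s\}$. By~(\ref{eq:cos}), $\En(x)\leq40k/L$, and so $R\asymp\dn\asymp L/k$.

Let $A$ be the EqualNeighbor matrix, for which $\alpha=1/(n(k+1))$. Then $A^\dag$ is the EqualNeighbor matrix of the reversed necklace. Only the relays contribute to $\V(x)-\V(Ax)$, and $u_s$ contributes at most $\alpha(c_{s+1}-c_s)^2$. Since $\V(x)=\sum_sc_s^2/L$, reversing the necklace at every step gives
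\begin{equation}\label{eq:neck}
1-\varrho\leq\frac{40\,\alpha}L=\frac{40}{n^2}.
\end{equation}
For $L=2$, the reversal amounts to exchanging the two relays. Each relay listens to one clique, and at the next step it returns almost the same value to that clique.

\paragraph{Double necklace.}
Let $1\leq m\leq k$. Replace each relay $u_s$ by two sets $U_s$ and $U'_s$ of $m$ nodes. Add all the edges from $B_s$ to $U_s$, from $U_s$ to $U'_s$, and from $U'_s$ to $B_{s+1}$. A node of $U_s$ has $k+m$ incident edges besides its self-loop. Together with~(\ref{eq:ring}), this gives $1/(2k)\leq R\lesssim1/k+L/m^2$.

Give the weight $k/m$ to the edges from $U_s$ to $U'_s$, and the weight $1$ to all other edges, self-loops included. At each node, the incoming and outgoing weights are equal. Normalizing the rows therefore gives a stochastic matrix $A$ for which $\pi_iA_{ij}$ is proportional to the weight of $(i,j)$. In particular, $\pi_iA_{ii}=\alpha$ for all~$i$.

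Let $x$ equal $c_s$ on $B_s\cup U_s\cup U'_s$. Only the nodes of the sets $U'_s$ contribute to $\V(x)-\V(Ax)$. The vector $Ax$ agrees with $x$ outside these sets, and on $U'_s$ it takes a single value between $c_s$ and $c_{s+1}$. So only the nodes of the sets $U_s\cup U'_s$ contribute at the second step. For each $s$, these $3m$ contributions are each at most $\alpha(c_{s+1}-c_s)^2$. By~(\ref{eq:cos}) and~(\ref{eq:alt}), there is a $2$-persistent execution with
\begin{equation}\label{eq:double}
1-\varrho\leq\frac{120\,\alpha\,m}L .
\end{equation}

\paragraph{Thick ring.}
Take $L\geq3$ layers of $m$ nodes, with all the edges from each layer to the next. This graph has $n=Lm$ nodes and is regular of degree $m+1$. The indicator of a node gives $R\geq1/(2m)$, and the vector equal to $c_s$ on layer $s$ gives $R\geq L/(40m^2)$. With~(\ref{eq:ring}), we obtain $R\asymp1/m+L/m^2$.

Any two nodes are joined by $m$ internally disjoint paths of length at most $L+1$. Indeed, the paths can use distinct nodes in each intermediate layer. If the target lies in the next layer, one path is the direct edge and the others go once around the ring. So the graph is $m$-edge-connected, and $\dn\leq(L+1)/m$.

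The EqualNeighbor matrix has $\alpha=1/(n(m+1))$. The vector equal to $\omega^s$ on layer $s$ is an eigenvector for $\lambda=(1+m\omega)/(m+1)$. Starting from its real part on this fixed graph, we get $\varrho=|\lambda|$, and
\begin{equation}\label{eq:thick}
1-\varrho\leq1-|\lambda|^2=\frac{m\,|1-\omega|^2}{(m+1)^2}\leq\frac{40}{(m+1)L^2}=\frac{40\,\alpha\,m}L .
\end{equation}
Thus the thick ring attains the bound in terms of $\dn$ in Theorem~\ref{thm:main}. With $m=k$, it also attains the bound $k/n^2$ in Corollary~\ref{cor:EN}, while the necklace attains the bound $1/n^2$.

\paragraph{Two counterexamples.}
Choose one geodesic for each ordered pair of distinct nodes. The bottleneck measure $b$ is the least possible value of the largest number of chosen geodesics through an edge. For EqualNeighbor on Eulerian graphs with constant degrees, Corollary~17 in~\cite{CB20} asserts that
\begin{equation}\label{eq:claim}
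1-\varrho\geq\min\left(\frac2{\dmax},\ \max\left(\frac1{\dn|E|},\ \frac{|E|}{\delta\,\dmax^2\,b}\right)\right).
\end{equation}
Its proof applies to bidirectional graphs. On directed graphs, each of the two terms in the maximum leads to a false bound.

\begin{prop}\label{prop:false}
On regular graphs, the inequality~(\ref{eq:claim}) with only the first term of the maximum can fail by a factor $\Omega(n)$, in an execution of period two. With only the second term, it can fail by a factor $\Omega(n^{2/3})$ on a fixed graph.
\end{prop}

\begin{proof}
The necklace with $L=2$ has $\dn|E|\leq4n(k+1)/k\leq8n$. The first term would give $1-\varrho\geq1/(8n)$, whereas~(\ref{eq:neck}) gives $1-\varrho\leq40/n^2$.

Now take the thick ring with $m=L^2$, so that $n=L^3$ and $\delta=L$. Label the nodes of each layer by $\mathds{Z}/m\mathds{Z}$. For each ordered pair of layers, route the node labelled $a$ to the node labelled $a'$ according to one fixed sequence of the expressions $a$, $a'$ and $a+a'$. The sequence starts with $a$, ends with $a'$, has the length of a geodesic, and has no two equal consecutive terms. Two consecutive labels then determine $(a,a')$. So each edge lies on at most one geodesic per pair of layers, and $b\leq L^2$. The second term would give $1-\varrho\geq1/(m+1)$, whereas~(\ref{eq:thick}) gives $1-\varrho\leq40\,n^{-2/3}/(m+1)$.
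\end{proof}

FixedWeight with $q_i=d_i$ coincides with EqualNeighbor, so the same examples apply to Corollary~18 in~\cite{CB20}.

\paragraph{The whole range of resistances.}
It remains to choose the parameters of the three families. Figure~\ref{fig:table} summarizes the outcome.

\begin{thm}\label{thm:sharp}
Let $n\geq2$ and $1/n\leq r\leq n$. Each of the following exists with $\Theta(n)$ nodes and $R\asymp r$, where all constants are absolute.
\begin{enumerate}
\item For every $p\geq1$, a $p$-persistent execution that satisfies A1--3 and $\alpha/(1-\varrho)\gtrsim\Phi_p(n,r)$. For $p\neq2$, it is an execution of EqualNeighbor on regular graphs. For $p\geq3$, the graph is fixed.
\item A bidirectional graph with $\dn\gtrsim\min(1,r)\cdot\min(nr,\,n^{2/3}r^{1/3})$. In particular, $\dn\gtrsim n^{2/3}R$ when $r=1$.
\end{enumerate}
\end{thm}

\begin{proof}
For $p=1$, take the necklace with $k=\lceil\sqrt{n/r}\,\rceil$ and $L=2\lceil\sqrt{nr}\,\rceil$. Then $R\asymp L/k\asymp r$, and~(\ref{eq:neck}) gives $\alpha/(1-\varrho)\gtrsim\sqrt{nr}$.

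For $p\geq3$, take the thick ring with
$$m=\left\lceil\max\big(1/r,\ (n/r)^{1/3}\big)\right\rceil\qquad\mbox{and}\qquad L=3\lceil n/m\rceil .$$
Then $R\asymp1/m+n/m^3\asymp r$, and~(\ref{eq:thick}) gives $\alpha/(1-\varrho)\gtrsim n/m^2\asymp\Phi_3(n,r)$.

For $p=2$ and $r\geq n^{-1/2}$, the same example works, since $\Phi_2=\Phi_3$ in this range. For $p=2$ and $r<n^{-1/2}$, take the double necklace with $k=\lceil1/r\rceil$, $m=\lceil\sqrt n\,\rceil$ and $L=2\lceil nr\rceil$. Then $R\asymp r$, and~(\ref{eq:double}) gives $\alpha/(1-\varrho)\gtrsim L/m\asymp n^{1/2}r$.

For the second assertion, make the above thick ring bidirectional. Add one node, joined in both directions to $k=\lceil1/r\rceil\leq m$ nodes of one layer. The value at this node is within $\sqrt{\En(x)/k}$ of the mean of its neighbors, so $R\lesssim r$. The two test vectors used for the thick ring still give $R\gtrsim r$, if in the second one the new node receives the value of its layer. At most $k$ edge-disjoint paths leave the new node, and the diameter is at least $\lfloor L/2\rfloor$. Hence
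$$\dn\geq\frac{\lfloor L/2\rfloor}k\asymp\min(1,r)\cdot\min\big(nr,\ n^{2/3}r^{1/3}\big),$$
which completes the proof.
\end{proof}

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|}
\hline
Executions & Worst order of $\alpha/(1-\varrho)$ & The bound $1-\varrho\gtrsim\alpha/\dn$\\
\hline\hline
reversible & $R$ & holds\\
\hline
$3$-persistent, or fixed graph & $\min(nR^2,\ n^{1/3}R^{2/3})$ & holds\\
\hline
$2$-persistent & $\min(n^{1/2}R,\ n^{1/3}R^{2/3})$ & holds\\
\hline
arbitrary & $n^{1/2}R^{1/2}$ & can fail by a factor $\Theta(n)$\\
\hline
\end{tabular}
\caption{Executions satisfying A1--3, with $n$ agents and resistance diameter $R$.}
\label{fig:table}
\end{figure}

\end{document}
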